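# Online Conformal Abstention for Long-Form Generation: The Minimax Price of One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A long answer from a language model contains many claims, yet a user typically rates it with a single thumbs-up or thumbs-down. For answers that are shown or withheld as a whole, Lee, Jung, and Park proved that this feedback controls the selective risk (SR) at the full-information rate. We determine what it achieves when the system may withhold any subset of $m$ supporting claims. For classes of $H$ context-aware abstainers with $H>m^4$, the minimax rate for jointly controlling SR violation and excess abstention over $T$ rounds is, up to logarithmic factors,
$$
\min\Big\{T,\ (m\ln H)^{1/3}T^{2/3},\ m^{3/4}\sqrt{T\ln H}\Big\}.
$$
Our algorithm, `ExVote`, attains this rate against adaptive adversaries. It combines (i) a *conversion lemma* that turns regret into bounds on both risk and efficiency with (ii) *committee unlocking*, which obtains loss estimates for many abstainers from one rating of a response assembled by vote. The matching lower bound holds on i.i.d. streams. We also show that learners which always follow one abstainer can need exponentially many rounds, and that the dependence on $m$ disappears if the user points to the first false claim.

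## 1 Introduction

Conformal abstention limits hallucination by withholding unreliable output. Lee, Jung, and Park [1] showed how to learn it during deployment. Their algorithm, `ExAUL`, receives a rating only when it answers. It nevertheless keeps the SR violation at $O(\sqrt{T\ln H})$ on adversarial streams, because its $H$ abstainers propose only two distinct responses in each round.

Long-form generation does not have this structure. A useful system removes the doubtful claims and displays the rest [2], so $m$ optional claims yield $2^m$ possible responses. The long-form experiment in [1] treats each claim as a separate round, which requires a separate judgment of each displayed claim. A thumbs-down on the whole response reveals only that some displayed claim is false. This leads to our question: "*how well can a system learn which claims to withhold from one bit per response?*"

We answer it for general finite classes of context-aware abstainers, an extension suggested in [1]. Since always abstaining controls risk trivially, we also charge the learner for withholding more than a valid comparator does. Define
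$$
\Psi(\iota):=\min\Big\{T,\ (m\iota)^{1/3}T^{2/3},\ m^{3/4}\sqrt{\iota T}\Big\}. \tag{1}
$$
Our main result, Corollary 1, is that the minimax rate is $\Psi(\ln H)$ up to logarithmic factors. Thus learning begins after about $m\ln H$ ratings, and the $\sqrt T$ regime begins after about $m^{5/2}\ln H$ ratings. From then on, one-bit feedback costs a factor $m^{3/4}$ over the full-information bound. The errors of different claims may be arbitrarily dependent.

To prove the upper bound, we first reduce the problem to regret minimization with submodular losses. We then let a random committee of about $m$ abstainers vote on each claim, and display the claims whose vote share exceeds a random threshold. On average only about $\sqrt m$ claims are close to the threshold. An estimator that uses only these claims has second moment about $m^{3/2}$, which gives the exponent $3/4$. A stream whose errors are correlated within a hidden half of the claims shows that this exponent is optimal.

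**Table 1.** Rates for SR violation and excess inefficiency.

| Setting | Rate | Source |
|---|---|---|
| One claim, threshold abstainers | $O(\sqrt{T\ln H})$, violation only | [1] |
| One bit per response | $\tilde\Theta(\Psi(\ln H))$ | Corollary 1 |
| One bit, learner follows an abstainer | $\Omega(T)$ for $T\lesssim\min\{H,2^m/\sqrt m\}$ | Proposition 1 |
| First false claim reported | $\tilde O(\sqrt{T\ln H})$ | Proposition 2 |

### 1.1 Related Work

**Conformal Abstention and Factuality.** Conformal factuality [2, 3, 4] calibrates claim filters on exchangeable data with claim-level annotations. Online methods with weaker feedback include [1] and the work of Gollapudi et al. [5]. The latter combines adversarial validity with stochastic efficiency regret $\tilde O(\sqrt{HT})$, treating each selection rule as an arm. Both methods follow one rule in each round, a restriction that Proposition 1 shows to be costly for long responses.

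**Submodular and Convex Bandits.** `Exp4` [6] has regret $O(\sqrt{2^mT\ln H})$ in our setting. Hazan and Kale [7] used the Lovász extension to obtain regret $O(mT^{2/3})$ against a fixed subset. For convex bandits in dimension $d$, Bakhtiari et al. [8] give regret of order $d^{3/2}\sqrt T$, and Rajaraman and Han [9] prove a lower bound of order $d^{4/3}\sqrt T$. These results concern a fixed action and do not determine the rate against a policy class. Combinatorial cascading bandits [10] have conjunctive rewards like ours, but assume independent items and reveal the first failure.

**Techniques.** Our committee recursion and convex surrogate come from the kernel method of Bubeck, Lee, and Eldan [11]; see also [12]. We also use outlier removal in the manner of Dunagan and Vempala [13], implicit exploration [14], and primal-dual updates [15]. The main new steps are the restriction of the estimator to claims near the threshold, a telescoping argument that applies to arbitrary discrete distributions of responses, and the matching lower bound.

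## 2 Online Long-Form Abstention Under Adversarial Bandit Feedback

Given an input $x\in\mathcal X$, a generator produces a main claim, indexed by $0$, and supporting claims indexed by $[m]=\{1,\dots,m\}$. The set of responses is $\mathcal A:=\{\texttt{IDK}\}\cup2^{[m]}$. A response $U\subseteq[m]$ displays the claims $\{0\}\cup U$, and `IDK` displays nothing.

An *abstainer* is a map $h:\mathcal X\to\mathcal A$. The learner knows a class $\mathcal H$ of $H$ abstainers that includes the one that always returns `IDK`. For example, $\mathcal H$ may contain topic-dependent thresholds on many different claim-level scores. Throughout, $T\ge2$ and $m\ge1$.

In each round $t\le T$:

1. An adversary, who may use the entire past, chooses $x_t$ and a hidden set $B_t\subseteq\{0,\dots,m\}$ of false claims.
2. The learner observes $x_t$ and chooses $U_t\in\mathcal A$ using fresh randomness.
3. If $U_t\ne\texttt{IDK}$, the learner observes $e_t(U_t)$, where $e_t(U):=\mathbb 1\big(B_t\cap(\{0\}\cup U)\neq\emptyset\big)$.

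**Goal.** Fix a target level $\alpha\in(0,1)$. Let $v_t(U):=e_t(U)-\alpha$ and $v_t(\texttt{IDK}):=0$. As in [1], the *SR violation* is
$$
\mathcal V_T:=\sum_{t=1}^Tv_t(U_t).
$$
If the learner answers $n>0$ times, the fraction of its answers that contain an error is $\alpha+\mathcal V_T/n$.

The inefficiency of a response is the fraction of claims withheld: $a(U):=(m-|U|)/(m+1)$ and $a(\texttt{IDK}):=1$. For a distribution $\pi$ on $\mathcal H$, let $a_t(\pi)$ and $v_t(\pi)$ be the averages of $a(h(x_t))$ and $v_t(h(x_t))$ over $h\sim\pi$. The *excess inefficiency* is
$$
\mathbf{Exc}_T(\pi):=\sum_{t=1}^T\big[a(U_t)-a_t(\pi)\big].
$$
We call $\pi$ *valid* if $\mathbb E[v_t(\pi)\mid\text{rounds }1,\dots,t-1]\le0$ almost surely for every $t$. On an i.i.d. stream, this says that its population SR is at most $\alpha$. The definition also allows adaptive distribution shifts under which $\pi$ stays valid. Comparators that are feasible only in hindsight are in general unattainable in constrained online learning [16].

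We want both quantities to be small, so the minimax value is
$$
\mathfrak M(T,m,H):=\sup_{\mathcal X,\ |\mathcal H|\le H}\ \inf_{\text{learner}}\ \sup_{\text{adversary},\ \text{valid }\pi}\ \max\big\{\mathbb E\,\mathcal V_T,\ \mathbb E\,\mathbf{Exc}_T(\pi)\big\}.
$$

## 3 `ExVote`: Online Conformal Abstention with Committee Unlocking

We define a regret problem (Section 3.1), reduce long-form abstention to it (Section 3.2), and convert regret into risk and efficiency bounds (Section 3.3). We then solve the regret problem (Section 3.4). All proofs are in Appendix B.

### 3.1 Regret Minimization with Submodular Losses

A set function $f$ is *submodular* if $f(U\cup U')+f(U\cap U')\le f(U)+f(U')$ for all $U,U'$. In the regret problem, an adaptive adversary chooses $x_t$ and a loss $\ell_t:\mathcal A\to[0,1]$ that is submodular on $2^{[m]}$. The learner sees $x_t$, plays $U_t$, and observes only $\ell_t(U_t)$. Its regret is
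$$
\mathbf{Reg}_n:=\sum_{t=1}^n\ell_t(U_t)-\min_{h\in\mathcal H}\sum_{t=1}^n\ell_t(h(x_t)).
$$

### 3.2 Reduction: From Long-Form Abstention to Submodular Bandits

We use the loss of [1], but learn its trade-off parameter. The reduction runs in epochs $k=0,1,\dots,\lfloor\log_2T\rfloor$. Epoch $k$ sets $\Lambda=2^k$, restarts the regret minimizer, and resets $\lambda_t$ to $0$. It then uses
$$
\ell_t(U):=\frac{a(U)+\lambda_t\,(v_t(U)+\alpha)}{1+\Lambda},\qquad
\lambda_{t+1}:=\operatorname{clip}_{[0,\Lambda]}\Big(\lambda_t+\frac{\Lambda\,v_t(U_t)}{\sqrt T}\Big). \tag{2}
$$
This loss lies in $[0,1]$, and its value at $U_t$ is observable. It is submodular on $2^{[m]}$ because $a$ is affine and $e_t$ is submodular.

Given a parameter $R$, an epoch ends as soon as the violation accumulated within it reaches $12R$. If the last epoch ends, the learner returns `IDK` thereafter.

### 3.3 Regret-to-SR-and-Efficiency Conversion

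**Lemma 1.** *Suppose a learner guarantees $\max_{n\le T}\mathbf{Reg}_n\le R$ with probability at least $1-\delta$ for losses of the form (2), where $R\ge\min\{T,\sqrt{2T\ln(e/\delta)}\}$. Then the reduction satisfies the following.*

1. *On every run, $\mathcal V_t\le13R\log_2(2T)$ for all $t\le T$.*
2. *For each valid $\pi$, $\mathbf{Exc}_T(\pi)\le4R$ with probability at least $1-2\delta\log_2(2T)$.*

### 3.4 `ExVote`: Exponential Weighting with Committee Unlocking

The algorithm has a smoothing parameter $w\in[1/T,1]$. With $C_0$ a sufficiently large absolute constant, set
$$
\begin{gathered}
K=C_0\sqrt{\ln(2mT)},\qquad L=2m\ln(1+T^2),\qquad N=\lceil1024K^4L\rceil,\qquad\beta=1-\tfrac1N,\\
\sigma=\frac1{8K\sqrt N},\qquad\rho=\frac{w^2}{\sigma^2},\qquad b=2Kw,\qquad r=2K\sqrt{\sigma^2+w^2}.
\end{gathered} \tag{3}
$$
Up to logarithmic factors, $N$ is of order $m$ and $\sigma$ is of order $m^{-1/2}$.

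**Regular Cells.** Fix a round and a strictly positive distribution $p$ on $\mathcal H$. For an abstainer $h$ that answers, let $S_h\in\{0,1\}^m$ be the indicator vector of its response. For a nonempty set $A$ of such abstainers, let $\nu=p(\cdot\mid A)$. Let $y$ and $\Sigma$ be the mean and covariance of $S_h$ under $\nu$, and put $Z_h=S_h-y$. We call $A$ *regular* if
$$
Z_h^\top(\Sigma+\rho I)^{-1}Z_h\le L\qquad\text{for all }h\in A. \tag{4}
$$

**Lemma 2.** *Start from any nonempty set $P$ of answering abstainers. Repeatedly delete one that violates (4), recomputing $y$ and $\Sigma$ each time. The result is a regular set $A$ with $p(A)\ge p(P)/2$.*

Applying the lemma repeatedly to the deleted abstainers partitions $\mathcal H$ into *cells*: the set $A_0$ of abstainers that return `IDK`, at most $\lceil\log_2T\rceil$ regular sets, and a remainder of mass at most $1/T$. Let $n_0:=1+\lceil\log_2T\rceil$.

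---

**Algorithm 1** `ExVote`, with learning rate $\eta\le1/2$ and $\gamma=8\eta N$

Set $q_1(h)=1$ for all $h$. For $t=1,\dots,T$:

1. Observe $x_t$. Set $p_t\propto q_t$, form the cells, and draw a cell $A$ with probability $p_t(A)$.
2. If $A$ is one of the regular cells, set $(U_t,\omega)\leftarrow\text{Vote}(A)$. Otherwise set $U_t=\texttt{IDK}$, with $\omega\equiv1$ for $A_0$ and $\omega\equiv0$ for the remainder.
3. Play $U_t$, observe $\ell_t(U_t)$, and update
$$
\hat\ell_t(h)=\frac{\mathbb 1(h\in A)\,\omega_h\,\ell_t(U_t)}{p_t(A)+\gamma},\qquad q_{t+1}(h)=\frac{q_t(h)}{1+\eta\hat\ell_t(h)}.
$$

**Procedure** $\text{Vote}(A)$, with $\Gamma:=\sigma^2\Sigma+w^2I$

1. Draw $j$ uniformly from $\{0,\dots,N-1\}$ and a committee $h_1,\dots,h_j$ i.i.d. from $\nu$. Form the vote shares $\mu=y+\frac1N\sum_{l=1}^j\beta^{j+1-l}Z_{h_l}$.
2. Independently draw $G\sim\mathcal N(0,\Gamma)$ and $\theta\sim\mathrm{Unif}[-b,1+b]$. Put $\xi=\beta^{j+1}G$.
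3. Let $D=\{i:|\mu_i-\theta|\le r\}$ be the *disputed* claims. Set $U=\{i:\mu_i+\xi_i\mathbb 1(i\in D)>\theta\}$.
4. Let $\varphi$ be the density of $\mathcal N(0,\beta^{2j+2}\Gamma_{DD})$, with $\varphi\equiv1$ if $D=\emptyset$. For $h\in A$, set
$$
Q_h=\frac{\varphi\big(\xi_D-(Z_h)_D/N\big)}{\varphi(\xi_D)},\qquad\tilde Q_h=\min\{Q_h,3\},\qquad\omega_h=1+N\big(\tilde Q_h-\mathbb E_{h'\sim\nu}\tilde Q_{h'}\big).
$$
5. Return $(U,\omega)$.

---

The ratio $Q_h$ measures how much more likely the outcome would have been had $h$ cast one more vote. The next lemma shows that this turns one rating into a nearly optimistic loss estimate for every abstainer in the cell.

**Lemma 3 (committee unlocking).** *Let $A$ be regular and let $f:2^{[m]}\to[0,1]$ be submodular. The output of $\mathrm{Vote}(A)$ satisfies:*

*(a) $\mathbb E_{h\sim\nu}\,\omega_h=1$ and $|\omega_h|\le4N$ on every run.*

*(b) $\mathbb E\big[\mathbb E_{h\sim\nu}\,\omega_h^2\big]\le\Upsilon:=1+128Km/\sqrt{\sigma^2+w^2}$.*

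*(c) $\mathbb E[f(U)\,\omega_h]\le f(S_h)+8Kw$ for every $h\in A$.*

**Regret Bound.** With negligible smoothing, $\Upsilon$ is about $m^{3/2}$. A larger $w$ reduces it to about $m/w$, at the price of bias $w$. These two choices give the two nontrivial terms of (1).

**Theorem 1.** *Let $\delta\in(0,1)$ and $\iota=\ln(3H/\delta)$. With $w$ and $\eta$ tuned as in Appendix B.4, Algorithm 1 satisfies, against any adaptive adversary and with probability at least $1-\delta$,*
$$
\max_{n\le T}\mathbf{Reg}_n\le R:=C\ln^2(2mT)\,\Psi(\iota),
$$
*where $C\ge2$ is an absolute constant. Each round takes $\mathrm{poly}(m,H,\ln T)$ arithmetic operations.*

**SR Violation and Efficiency Bounds.** Since $\Psi(\iota)\ge\min\{T,\sqrt{\iota T}\}$, Lemma 1 applies with this $R$.

**Theorem 2.** *For every finite $\mathcal H$, every $\alpha,\delta\in(0,1)$, and every adaptive adversary, the reduction run with `ExVote` satisfies*
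$$
\max_{t\le T}\mathcal V_t=O\big(\ln^3(2mT)\,\Psi(\ln(3H/\delta))\big)
$$
*on every run. For each valid $\pi$, with probability at least $1-2\delta\log_2(2T)$,*
$$
\mathbf{Exc}_T(\pi)=O\big(\ln^2(2mT)\,\Psi(\ln(3H/\delta))\big).
$$

**Remark (other response models).** The proof uses only that $e_t$ is submodular with values in $[0,1]$. It therefore covers graded ratings that are concave in the number of displayed errors.

It also covers responses that must include the premises of each displayed claim [4], provided the abstainers obey this rule. The learner displays the closure of $U_t$ under premises. Its rating equals that of $U_t$ when every claim resting on a false premise is counted as false, and taking the closure can only reduce inefficiency.

## 4 Optimality

### 4.1 Results on Stochastic Environments

**Theorem 3.** *Let $m\ge128$, $H>m^4$, and $\alpha\in(0,1/2]$. There is a class of at most $H$ abstainers such that every learner has, on some i.i.d. stream and for some valid $h^\star\in\mathcal H$,*
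$$
\max\big\{\mathbb E\,\mathcal V_T,\ \mathbb E\,\mathbf{Exc}_T(h^\star)\big\}\ge\frac{c\,\alpha}{\sqrt{\ln m}}\,\Psi(\ln H),
$$
*where $c>0$ is an absolute constant.*

In the construction, a hidden half of the claims is safer by a margin $\epsilon$. Locating it takes about $m/\epsilon^2$ responses that split the claims. Errors also occur in pairs within a half, so an uninformed split incurs an extra cost $\kappa$. This pairing reveals no more than the margin does as long as $\kappa\le\epsilon\sqrt m$. Learning then costs about $m^{3/2}/\epsilon$, whereas not learning costs about $\epsilon T$.

Combining Theorem 3 with Theorem 2 at $\delta=T^{-2}$ gives the main result.

**Corollary 1.** *There are absolute constants $c,C'>0$ such that, for $m\ge128$, $H>m^4$, $\alpha\in(0,1/2]$, and $T\ge2$,*
$$
\frac{c\,\alpha}{\sqrt{\ln m}}\,\Psi(\ln H)\ \le\ \mathfrak M(T,m,H)\ \le\ C'\ln^4(2mT)\,\Psi(\ln H).
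$$

### 4.2 Results on Learners That Follow an Abstainer

Call a learner *proper* if it always plays $h(x_t)$ for some $h\in\mathcal H$. Both `ExAUL` and `Exp4` are proper.

**Proposition 1.** *Let $m$ be even, $\alpha\le1/2$, and $H-1\le\binom m{m/2}$. There is a class of $H$ abstainers such that, for $T\le(H-1)/4$, every proper learner has $\max\{\mathbb E\mathcal V_T,\mathbb E\,\mathbf{Exc}_T(h^\star)\}\ge T/8$ on some constant stream with a valid $h^\star$.*

For the largest such class, a proper learner needs $\Omega(2^m/\sqrt m)$ rounds to make both per-round averages smaller than $1/8$. `ExVote` needs $\tilde O(m^2)$ rounds.

### 4.3 Results on Richer Feedback

**Proposition 2.** *Suppose the learner may order the displayed claims, and a thumbs-down identifies the first false one. Then some learner satisfies the hypothesis of Lemma 1 with $R=O(\sqrt{T\ln(3H/\delta)})$, for every $m$.*

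The same holds without reordering if the user marks all displayed false claims. The dependence on $m$ in Corollary 1 therefore comes from not knowing where the error is.

## 5 Conclusion

We determined the minimax rate of long-form conformal abstention from one bit per response, up to logarithmic factors. The full-information guarantee available for a single claim does not survive, but the loss is only a factor $m^{3/4}$, although there are $2^m$ responses. Attaining this rate requires displaying responses that no abstainer proposed.

**Limitation.** Our results are theoretical. The constants are large, the running time is polynomial in $H$, and the dependence on $\alpha$ is not optimized. Optimality is over the worst class of a given size, so particular classes, including context-free ones, may admit better rates. The risk guarantee holds on every stream and concerns the reported response-level feedback. The efficiency guarantee applies only to comparators that are valid in the sense of Section 2.

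## References

[1] M. Lee, Y. Jung, and S. Park. Online conformal abstention under adversarial bandit feedback. arXiv:2506.14067.

[2] C. Mohri and T. Hashimoto. Language models with conformal factuality guarantees. *ICML*, 2024.

[3] J. Cherian, I. Gibbs, and E. Candès. Large language model validity via enhanced conformal prediction methods. *NeurIPS*, 2024.

[4] M. Rubin-Toles et al. Conformal language model reasoning with coherent factuality. *ICLR*, 2025.

[5] S. Gollapudi, K. Kollias, K. Munagala, and A. Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[7] E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.

[8] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

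[9] N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[10] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. *NeurIPS*, 2015.

[11] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[12] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

[13] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

[14] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[15] M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 2012.

[16] S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

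[17] F. Bach. Learning with submodular functions: A convex optimization perspective. *Found. Trends Mach. Learn.*, 2013.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Preliminaries

**Lovász Extension** (see [17, Chapter 3]). Let $f:2^{[m]}\to[0,1]$ be submodular. Its base polytope $\mathcal B$ consists of the vectors $g$ with $\sum_{i\in P}g_i\le f(P)-f(\emptyset)$ for all $P$, with equality at $P=[m]$. The function $F(x):=f(\emptyset)+\max_{g\in\mathcal B}\langle g,x\rangle$ is convex on $\mathbb R^m$ and agrees with $f$ on $\{0,1\}^m$.

For $x\in[-b,1+b]^m$ and $\theta\sim\mathrm{Unif}[-b,1+b]$, the level-set formula for $F$ reads
$$
\mathbb E_\theta\,f(\{i:x_i>\theta\})=\frac{F(x)+c_f}{1+2b},\qquad c_f:=b\big(f(\emptyset)+f([m])\big)\in[0,2b]. \tag{5}
$$
If $P$ is the set of positive coordinates of $g\in\mathcal B$, then $\|g\|_1\le2f(P)-f(\emptyset)-f([m])\le2$. Hence $F$ is $2$-Lipschitz in $\|\cdot\|_\infty$.

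**Matrix Chernoff Bound** [18]. Let $M_1,\dots,M_N$ be independent positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $L'$. Then $\sum_lM_l\succeq\frac N2I$ with probability at least $1-me^{-N/(8L')}$.

**A Supermartingale Bound.** Let $Y_t>-1$ be adapted, with $\mathbb E_tY_t\le c_t$, where $c_t$ is measurable with respect to the conditioning in $\mathbb E_t$. Then $\prod_t(1+Y_t)e^{-c_t}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,
$$
\sum_{t\le n}\ln(1+Y_t)\le\sum_{t\le n}c_t+\iota\qquad\text{for all }n. \tag{6}
$$

## B Proofs

### B.1 A Proof of Lemma 1

There are at most $\log_2(2T)$ epochs. The violation on any prefix of an epoch is at most $12R+1\le13R$. This proves the first claim.

For the second, fix an epoch and condition on the history at its start. On every prefix of the epoch, three bounds hold.

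- With probability $1-\delta$, the regret guarantee gives
$$
\sum_t[a(U_t)-a_t(\pi)]+\sum_t\lambda_tv_t(U_t)\le2\Lambda R+\sum_t\lambda_tv_t(\pi).
$$
- Since $\pi$ is valid and $\lambda_t$ is predictable, the maximal Azuma inequality gives $\sum_t\lambda_tv_t(\pi)\le\Lambda R$ with probability $1-\delta$.
- The update (2) is projected gradient ascent with step $\Lambda/\sqrt T$. Hence $\sum_t(\lambda-\lambda_t)v_t(U_t)\le\Lambda\sqrt T\le\Lambda R$ for all $\lambda\in[0,\Lambda]$.

By a union bound, with probability at least $1-2\delta\log_2(2T)$, every prefix of every epoch satisfies
$$
\sum_t[a(U_t)-a_t(\pi)]+\lambda\sum_tv_t(U_t)\le4\Lambda R\qquad\text{for all }\lambda\in[0,\Lambda].
$$
Taking $\lambda=\Lambda$ shows that a completed epoch $k$ contributes at most $-8\cdot2^kR$ to the excess. The excess of an epoch is at least $-T$, so epoch $\lfloor\log_2T\rfloor$ is never completed on this event.

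Taking $\lambda=0$ shows that an unfinished epoch $k$ contributes at most $4\cdot2^kR$. If $k\ge1$, this is canceled by the completed epoch $k-1$. The total is therefore at most $4R$. ∎

### B.2 A Proof of Lemma 2

Normalize so that $p(P)=1$. Singletons are regular, so the procedure stops at a nonempty set. For the current set $A$, let
$$
M_A:=\sum_{h\in A}p(h)Z_hZ_h^\top+\rho I=p(A)\Sigma+\rho I\preceq\Sigma+\rho I.
$$
A scatter matrix is smallest when taken about its own mean. Therefore $M_{A\setminus\{h\}}\preceq M_A-p(h)Z_hZ_h^\top$. If $h$ violates (4), then
$$
\det M_{A\setminus\{h\}}\le\big(1-p(h)Z_h^\top M_A^{-1}Z_h\big)\det M_A\le e^{-p(h)L}\det M_A.
$$
The determinant always lies in $[\rho^m,(1+\rho)^m]$. The deleted mass is thus at most $m\ln(1+1/\rho)/L$. This is at most $1/2$ because $\rho\ge w^2\ge T^{-2}$. ∎

### B.3 A Proof of Lemma 3

Part (a) follows from $0\le\tilde Q_h\le3$. We will use $\beta^N\ge1/4$, $\beta^{N-1}\ge1/e$, and $1/N\le\sigma$.

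Put $\zeta=e^{-K^2/2}$. All $O(\cdot)$ terms below have absolute constants that do not depend on $C_0$, and they sum to $O(Nm\sqrt\zeta)$. We choose $C_0$ so that $K\ge3$ and this sum is at most $1/T\le w$.

**First step: the second moment.** Condition on $(j,\mu,\theta)$. This fixes $D$ and leaves $\xi_D\sim\mathcal N(0,\beta^{2j+2}\Gamma_{DD})$. Define
$$
\chi_h:=N^{-2}\,(Z_h)_D^\top\big(\beta^{2j+2}\Gamma_{DD}\big)^{-1}(Z_h)_D.
$$
For $M\succ0$ we have $z^\top M^{-1}z=\max_v(2v^\top z-v^\top Mv)$. Restricting $v$ to the coordinates in $D$ gives $z_D^\top(M_{DD})^{-1}z_D\le z^\top M^{-1}z$. Since $\Gamma=\sigma^2(\Sigma+\rho I)$, regularity implies
$$
\chi_h\le\frac{16L}{N^2\sigma^2}=\frac{1024K^2L}N\le\frac1{K^2}. \tag{7}
$$
The Gaussian likelihood ratio satisfies $\mathbb E(Q_h-1)^2=e^{\chi_h}-1\le2\chi_h$. Moreover,
$$
\mathbb E_\nu\,\omega_h^2=1+N^2\operatorname{Var}_\nu(\tilde Q_h)\le1+N^2\,\mathbb E_\nu(Q_h-1)^2.
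$$
The conditional expectation of this quantity is therefore at most
$$
1+32\operatorname{tr}\big(\Sigma_{DD}(\Gamma_{DD})^{-1}\big)\le1+\frac{32|D|}{\sigma^2+w^2}.
$$
The last inequality holds because $s\mapsto s/(\sigma^2s+w^2)$ is concave and increasing, and the eigenvalues of $\Sigma_{DD}$ average at most $1$. Over the draw of $\theta$, each claim is disputed with probability at most $2r$. Thus $\mathbb E|D|\le2rm$, which proves (b).

**Second step: from ratings to the convex extension.** Let $W=\mu+\xi$ and $\psi(Z):=\mathbb E F(W+Z/N)$. We claim that
$$
\mathbb E[f(U)\tilde Q_h]=\frac{\psi(Z_h)+c_f}{1+2b}+O(m\sqrt\zeta),\qquad
\mathbb E f(U)=\frac{\psi(0)+c_f}{1+2b}+O(m\sqrt\zeta). \tag{8}
$$
We prove the first identity. The second follows by replacing $Z_h$ with $0$.

Conditionally on $(j,\mu,\theta)$, weighting by $Q_h$ shifts the mean of $\xi_D$ by $(Z_h)_D/N$. Hence $\mathbb E[f(U)Q_h]=\mathbb E f(U^h)$, where
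$$
U^h:=\{i:\mu_i+(\xi_i+Z_{h,i}/N)\mathbb 1(i\in D)>\theta\}.
$$
Under the shifted law, $\ln Q_h\sim\mathcal N(\chi_h/2,\chi_h)$. By (7), replacing $Q_h$ with $\tilde Q_h$ changes the expectation by at most $\mathbb E[Q_h\mathbb 1(Q_h>3)]\le\zeta$.

Let $\mathcal E$ be the event that $|G_i|\le K\sqrt{\Gamma_{ii}}$ for all $i$. It fails with probability at most $2m\zeta$. On $\mathcal E$ we have $|\xi_i+Z_{h,i}/N|\le r$, so $U^h$ is exactly the level set of $W+Z_h/N$ at $\theta$.

We next check that $W+Z_h/N\in[-b,1+b]^m$ on $\mathcal E$. Fix $i$ and let $d=\min\{y_i,1-y_i\}$. The point $\mu+Z_h/N$ is a convex combination of points of $[0,1]^m$, with weight at least $\beta^{j+1}\ge1/4$ on $y$. Its $i$th coordinate thus lies in $[d/4,1-d/4]$. Also $\Sigma_{ii}\le d$, so $|\xi_i|\le K\sigma\sqrt d+Kw$. There are two cases.

- If $d\le\rho$, then $K\sigma\sqrt d\le Kw$.
- If $d>\rho$, some $h'\in A$ has $|Z_{h',i}|\ge1/2$. Restricting (4) to coordinate $i$ gives $1/4\le L(\Sigma_{ii}+\rho)\le2Ld$. Hence $K\sigma\sqrt d\le K\sigma\sqrt{8L}\,d\le d/4$.

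In both cases $|\xi_i|\le d/4+b$, as required.

Since $\theta$ is independent of $(W,\mathcal E)$, identity (5) applies on $\mathcal E$. Off $\mathcal E$, we use $|F(W+Z_h/N)|\le1+2\|G\|_\infty$ and $\mathbb E\|G\|_\infty^2\le2m$. By Cauchy–Schwarz, this part contributes $O(m\sqrt\zeta)$. This proves (8).

**Third step: telescoping.** Let $h_1,\dots,h_N$ be i.i.d. from $\nu$, and define
$$
X_0=y+G,\qquad X_{j+1}=\beta X_j+S_{h_{j+1}}/N.
$$
Put $\phi_j=\mathbb EF(X_j)$ and $\bar\phi=\frac1N\sum_{j=0}^{N-1}\phi_j$. Given $j$, we have $W=\beta X_j+y/N$ and $W+Z_h/N=\beta X_j+S_h/N$.

Since $\mathbb EX_j=y$, Jensen's inequality gives $F(y)\le\bar\phi$. Convexity and the recursion now give
$$
\psi(0)\le\bar\phi,\qquad\psi(Z_h)\le\beta\bar\phi+\frac{f(S_h)}N,\qquad\mathbb E_{h'\sim\nu}\psi(Z_{h'})=\bar\phi+\frac{\phi_N-\phi_0}N.
$$
Combining these with (8) and the definition of $\omega_h$ yields
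$$
\mathbb E[f(U)\omega_h]\le\frac{f(S_h)+c_f+\phi_0-\phi_N}{1+2b}+O(Nm\sqrt\zeta). \tag{9}
$$

**Fourth step: the committee dominates the Gaussian.** It remains to bound $\phi_0-\phi_N$. Write $Z_l=Z_{h_l}$ and $\tau=\sigma\sqrt{2/N}$. The matrices
$$
(\Sigma+\rho I)^{-1/2}(Z_lZ_l^\top+\rho I)(\Sigma+\rho I)^{-1/2}
$$
have mean $I$ and norm at most $L+1$. By the matrix Chernoff bound, except with probability $m\zeta$,
$$
\Gamma\preceq\tau^2\sum_{l=1}^NZ_lZ_l^\top+2w^2I. \tag{10}
$$
Let $g\in\mathbb R^N$ and $g'\in\mathbb R^m$ be independent standard Gaussian vectors. Given the $Z_l$, the right side of (10) is the covariance of $\tau\sum_lg_lZ_l+\sqrt2wg'$.

Adding independent centered noise cannot decrease the expectation of a convex function. Therefore
$$
\begin{aligned}
\phi_0&\le\mathbb EF\Big(y+\tau K\sum_lZ_l+G\Big)\\
&\le\mathbb EF\Big(y+\tau\sum_l(K+g_l)Z_l+\sqrt2wg'\Big)+O(Km\zeta).
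\end{aligned}
$$
The second line is obtained by conditioning on the $Z_l$. When (10) fails, Jensen's inequality and the Lipschitz bound show that the conditional error is at most $2\mathbb E\|G\|_\infty=O(K)$.

Deleting $\sqrt2wg'$ costs at most $3Kw$, since $\mathbb E\|g'\|_\infty\le\sqrt{2\ln(2m)}\le K$. Clipping each $g_l$ to $[-K,K]$ costs $O(\tau N\zeta)=O(\zeta)$. After clipping, the coefficient of $Z_l$ lies in $[0,2\tau K]$, and
$$
2\tau K=\frac{\sqrt2}{4N}\le\frac1{eN}\le\frac{\beta^{N-l}}N.
$$
For independent $Y$ and centered $Z$, the function $s\mapsto\mathbb EF(Y+sZ)$ is convex and minimized at $0$. It is thus nondecreasing for $s\ge0$. Conditionally on $g$, we may therefore raise each coefficient to $\beta^{N-l}/N$ and then add $\beta^NG$, without decreasing the expectation. The resulting vector is $X_N$. Hence
$$
\phi_0\le\phi_N+3Kw+O(Km\zeta).
$$
Substituting into (9) and using $c_f\le4Kw$ proves (c). ∎

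### B.4 A Proof of Theorem 1

Let $\mathbb E_t$ condition on the past and on $(x_t,\ell_t)$. Define
$$
\bar\ell_t=\sum_hp_t(h)\hat\ell_t(h),\qquad s_t=\sum_hp_t(h)\hat\ell_t(h)^2,\qquad d_t=\ell_t(U_t)-\bar\ell_t.
$$
By Lemma 3(a), $|\eta\hat\ell_t(h)|\le1/2$. Also $\bar\ell_t=\ell_t(U_t)\,p_t(A)/(p_t(A)+\gamma)$, unless $A$ is the remainder, in which case $\bar\ell_t=0$. Thus $\bar\ell_t$ and $d_t$ lie in $[0,1]$.

There are at most $n_0$ cells besides the remainder. Averaging over the drawn cell and using Lemma 3(b,c) and $\ell_t\ge0$, we obtain
$$
\mathbb E_t\hat\ell_t(h)\le\ell_t(h(x_t))+8Kw,\qquad\mathbb E_ts_t\le n_0\Upsilon,\qquad\mathbb E_td_t\le n_0\gamma+1/T. \tag{11}
$$
Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, and $\eta\bar\ell_t\le1/2$,
$$
\frac{\sum_hq_{t+1}(h)}{\sum_hq_t(h)}\le1-\eta\bar\ell_t+2\eta^2s_t\le e^{-\eta\bar\ell_t}(1+4\eta^2s_t).
$$
Multiplying over $t\le n$ gives, for every $h$,
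$$
\eta\sum_{t\le n}\bar\ell_t\le\ln H+\sum_{t\le n}\ln\big(1+\eta\hat\ell_t(h)\big)+\sum_{t\le n}\ln(1+4\eta^2s_t). \tag{12}
$$
Apply (6) and (11) to the $H+2$ sequences $\eta\hat\ell_t(h)$, $4\eta^2s_t$, and $d_t$, and use $d_t\le2\ln(1+d_t)$. With probability at least $1-\delta$, for all $n\le T$,
$$
\mathbf{Reg}_n\le\frac{3\iota}\eta+8KwT+4\eta n_0\Upsilon T+16\eta n_0NT+2+2\iota.
$$
Choose $\eta=\min\big\{\tfrac12,\sqrt{\iota/(n_0(\Upsilon+N)T)}\big\}$. Then
$$
\mathbf{Reg}_n=O\Big(KwT+\sqrt{\iota\,n_0(\Upsilon+N)T}\Big),
$$
where the case $\eta=1/2$ follows from $\mathbf{Reg}_n\le T$. By (3),
$$
\Upsilon+N=O\big(\ln^3(2mT)\min\{m^{3/2},\,m/w\}\big).
$$
Taking $w=1/T$ gives regret $O(\ln^2(2mT)\,m^{3/4}\sqrt{\iota T})$. If $m\iota\le T$, taking $w=(m\iota/T)^{1/3}$ gives $O(\ln^2(2mT)\,(m\iota)^{1/3}T^{2/3})$. The regret is always at most $T$. We choose $w$ according to the smallest term of $\Psi(\iota)$. ∎

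### B.5 A Proof of Theorem 3

**The class.** Let $k\ge128$ be the largest power of two with $k\le m$. Evaluating polynomials of degree at most three over $\mathbb F_{k/2}$, and keeping one bit of each value, gives a family of at most $k^4$ sign vectors of length $k/2$. The coordinates of a uniform member are unbiased and 4-wise independent.

Extend each member to $s\in\{\pm1\}^k$ by $s_{i+k/2}=-s_i$. Put $S=\{i\le k:s_i=1\}$ and $S^+=S\cup([m]\setminus[k])$. Let
$$
J=\min\big\{T,\lfloor\ln(H-1)/\ln(k^4)\rfloor\big\}\ge1,\qquad n=\lfloor T/J\rfloor.
$$
Inputs are uniform on $[J]$. The class consists of the constant `IDK` and all maps from $[J]$ to the sets $S^+$, so it has at most $H$ members. Assign an independent uniform $s$ to each input, and let $h^\star$ be the corresponding abstainer. Set
$$
\epsilon=\frac\alpha2\min\big\{1,(k/n)^{1/3},k^{3/4}n^{-1/2}\big\},\qquad\kappa=\min\{\alpha/2,\ \epsilon\sqrt k\}.
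$$

**The stream.** Given an input with sign vector $s$, draw $B_t$ as follows.

| Probability | False claims |
|---|---|
| $(\alpha+\epsilon)/2$ | the main claim |
| $\kappa$ | two independent uniform draws from one half, $S$ or $[k]\setminus S$, chosen by a fair coin |
| $\epsilon$ | one uniform draw from $[k]\setminus S$ |
| $\alpha-\kappa-\epsilon$ | one uniform draw from $[k]$ |
| the rest, at least $1/8$ | none |

For a response $U$, define
$$
u=\frac{|U\cap[k]|}k,\qquad z=\min\{u,1-u\},\qquad c_s=\frac1k\sum_{i\in U\cap[k]}s_i.
$$
The response contains fractions $u+c_s$ and $u-c_s$ of the two halves, so $|c_s|\le z$. The probability of a thumbs-down is
$$
P_s(U)=\frac{\alpha+\epsilon}2+\alpha u+\kappa\big(u(1-u)-c_s^2\big)-\epsilon c_s\ \in\ [\alpha/2,\,7/8]. \tag{13}
$$
In particular $P_s(S^+)=\alpha$, so $h^\star$ is valid.

**Reduction to a nonnegative cost.** Define
$$
\Delta_s(U):=\kappa\big(u(1-u)-c_s^2\big)+\epsilon\big(\tfrac12-c_s\big)\ge0,\qquad\lambda^\star:=\frac k{\alpha(m+1)}\in[1,1/\alpha].
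$$
We have $a(U)-a(S^+)\ge\lambda^\star\alpha(\frac12-u)$. Together with (13), this gives
$$
a(U)-a(S^+)+\lambda^\star\,\mathbb E\,v_t(U)\ge\lambda^\star\Delta_s(U).
$$
For `IDK`, set $u=z=c_s=0$. The inequality still holds, since its left side is at least $1/2$. We may also give the learner the rating of $U=\emptyset$ for free in such rounds. Summing over rounds, for each assignment of sign vectors,
$$
\max\{\mathbb E\mathcal V_T,\ \mathbb E\,\mathbf{Exc}_T(h^\star)\}\ge\frac12\,\mathbb E\sum_{t=1}^T\Delta_{s(x_t)}(U_t). \tag{14}
$$

**Information about one input.** Fix an input $x$. Condition on the sign vectors of the other inputs, and on an input sequence that visits $x$ at least $n$ times. Let $\mathbb P_s$ be the law of the interaction when $x$ has sign vector $s$. Let $\mathbb P_0$ be the law obtained by deleting both terms containing $c_s$ from (13) at $x$. This law does not depend on $s$.

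For fixed $U$, the quantity $kc_s$ is a signed sum of at most $kz$ of the 4-wise independent signs. Averaging over $s$ therefore gives
$$
\operatorname{avg}_sc_s^2\le z/k,\qquad\operatorname{avg}_sc_s^4\le3z^2/k^2. \tag{15}
$$
We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and $\kappa^2\le\epsilon^2k$. The average divergence contributed by one visit is then at most
$$
\frac{16}\alpha\operatorname{avg}_s(\kappa c_s^2+\epsilon c_s)^2\le\frac{32}\alpha\Big(\frac{3\kappa^2z^2}{k^2}+\frac{\epsilon^2z}k\Big)\le\frac{80\epsilon^2z}{\alpha k}.
$$
Stop at the first visit at which the sum of the values $z$ over visits to $x$ reaches $z_0:=\alpha k/(1280\epsilon^2)$, or at the $n$th visit, whichever comes first. At that time the sum is at most $z_0+1/2$. For the stopped interaction, the chain rule gives
$$
\operatorname{avg}_s\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_s)\le\frac1{16}+\frac{40\epsilon^2}{\alpha k}\le\frac18.
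$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

**Cost at one input.** Give each visit up to the stopping time the weight $(\kappa z+\epsilon)/4$. The choices of $\epsilon$ and $\kappa$ imply $\kappa z_0\ge\epsilon n/160$. Hence the total weight is always at least
$$
\tfrac14\min\{\kappa z_0,\epsilon n\}\ge M:=\epsilon n/640.
$$
Call a visit *uninformed* if $|c_s|\le1/4$. At such a visit $c_s^2\le z/4$ and $u(1-u)\ge z/2$, so its cost $\Delta_s$ is at least its weight.

Fix a stopped interaction. By (15), each visit fails to be uninformed for at most a fraction $8/k$ of the vectors $s$. By Markov's inequality, uninformed visits carry at least half the total weight for at least a fraction $1-16/k\ge7/8$ of the vectors.

Now integrate under $\mathbb P_0$ and change measure to $\mathbb P_s$. On average over $s$, the cost at $x$ is at least $M/2$ with probability at least $7/8-1/4>1/2$. Its expectation is thus at least $M/4$.

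**Summing over inputs.** A binomial variable is at least the floor of its mean with probability at least $1/2$. So each input is visited at least $n$ times with probability at least $1/2$. The right side of (14), averaged over assignments, is therefore at least $JM/16$, and some assignment attains this value.

Since $Jn\ge T/2$, this value is at least an absolute constant times
$$
\alpha\min\big\{T,\ (kJ)^{1/3}T^{2/3},\ k^{3/4}\sqrt{JT}\big\}.
$$
If $J=T$, the minimum equals $T$. Otherwise $J\ge\ln H/(16\ln m)$. Since $k>m/2$, the theorem follows. ∎

### B.6 A Proof of Proposition 1

Let the class consist of `IDK` and $H-1$ constant abstainers with distinct responses of size $m/2$. Choose one of these responses $S^\star$ uniformly, and set $B_t=[m]\setminus S^\star$ in every round. Then $S^\star$ is valid, and every other answering abstainer receives a thumbs-down.

Until it plays $S^\star$, the learner behaves as it would if all ratings were negative. It therefore plays $S^\star$ within $T$ rounds with probability at most $T/(H-1)\le1/4$.

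Playing `IDK` or a wrong set adds at least $1/2$ to $\mathcal V_T+\mathbf{Exc}_T$. Playing $S^\star$ adds $-\alpha\ge-1/2$. Thus $\mathbb E[\mathcal V_T+\mathbf{Exc}_T]\ge T/4$ on average over $S^\star$, and hence for some $S^\star$. ∎

### B.7 A Proof of Proposition 2

Represent responses by vectors $S\in\{0,1\}^{\{0,\dots,m\}}$, with `IDK` as the zero vector and $e_t(0)=0$. The loss (2) has the form $g_t(S)+c_te_t(S)$. Here $c_t\in[0,1]$ is known, and $g_t$ is a known affine function with values in $[0,1]$.

Keep the weight update of Algorithm 1, and let $y=\sum_hp_t(h)S_h$. Draw $\theta\sim\mathrm{Unif}[0,1]$ and display $\{i:y_i>\theta\}$ in decreasing order of $y_i$, breaking ties by index. This is a legal response because $y_0\ge y_i$ for all $i$.

Let $i^\star$ be the first false claim in this ordering of all the claims, if there is one. A thumbs-down occurs exactly when $\theta<y_{i^\star}$, and it reveals $i^\star$. Use the nonnegative estimator
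$$
\hat\ell_t(h)=g_t(S_h)+c_t\,e_t(U_t)\,S_{h,i^\star}/y_{i^\star},
$$
whose last term is zero when there is no thumbs-down.

Since $S_{h,i^\star}\le e_t(S_h)$, we have $\mathbb E_t\hat\ell_t(h)\le\ell_t(h(x_t))$. Since $\sum_hp_t(h)S_{h,i^\star}=y_{i^\star}$, we have $\mathbb E_ts_t\le4$. Finally, $\bar\ell_t=g_t(y)+c_te_t(U_t)$ lies in $[0,2]$ and has the same conditional mean as $\ell_t(U_t)$.

Thus (12) holds for $\eta\le1/4$. Apply (6) to its two sums, and the maximal Azuma inequality to $\ell_t(U_t)-\bar\ell_t$. With $\iota=\ln(3H/\delta)$ and probability at least $1-\delta$,
$$
\max_{n\le T}\mathbf{Reg}_n=O\big(\iota/\eta+\eta T+\sqrt{\iota T}\big).
$$
If $\iota\le T/16$, take $\eta=\sqrt{\iota/T}$. Otherwise the claim follows from $\mathbf{Reg}_n\le T$. ∎
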